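# How Long Can a Persistent Attacker Evade a Bayesian Detector?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian detectors are trusted against persistent attackers because the evidence is expected to expose the attacker in the end. This work determines how long that takes. We study the repeated evasion game in which an attacker with discount factor $\gamma$ distorts his messages at a convex cost and a detector raises alarms according to her posterior. Against a Neyman-Pearson threshold rule, the posterior is pinned at the threshold for $\exp((I+o(1))/(1-\gamma))$ stages, and we give an explicit formula for $I$. When $0<I<\infty$, the detection rate during this period is an explicit constant below one, the same for every threshold above the prior. More generally, we find the exponent for every monotone detector and show that it is determined by the jumps of her alarm probability. When mimicry is affordable, we also show that every such detector needs at least order $(1-\gamma)^{-2}$ stages to escalate. Smooth detectors attain this order, with a constant given by a Dirichlet energy. An arbitrarily slight smoothing of the threshold thus replaces an exponential dwell time by a quadratic one.

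## I. Introduction

An advanced persistent threat does its damage between intrusion and exposure, an interval called the dwell time. An attacker who knows the detector can lengthen this interval by making his traffic look normal, and he will do so while the disguise is worth its cost. A theory of evasion-aware detection should say how long the disguise lasts and which features of the detector determine the answer.

Hu, Chen and Zhu [1] proposed a signaling game for this setting. An attacker ("he") distorts the distribution of a user's messages and pays a Kullback-Leibler (KL) lying cost. A proactive detector ("she") updates her belief and applies a Neyman-Pearson (NP) threshold to it. For repeated observations, those authors compute the attacker's play stage by stage. They observe numerically that the detection rate tends to one, and take this as evidence that the detector can cope with persistent attacks. Convergence theorems in security [2] and economics [3] point the same way. These results give no time scale.

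In this work, we find the time scale for an attacker who plans ahead. Put $\epsilon=1-\gamma$, so that his planning horizon is $1/\epsilon$. One might expect the dwell time to be comparable to this horizon. When mimicry is affordable it is far longer, and its order depends on the regularity of the detector's response to her own belief.

Our contributions are two laws.

1. **An exponential law.** For every monotone response and every cost in a broad convex class, we compute the limit of $\epsilon\log(\text{mean dwell time})$. For the NP detector we also find the Equilibrium Receiver Operating Characteristic (EROC) curve at exponential time scales. Before a sharp critical time, the curve consists of two segments that meet on the chance diagonal. After that time, detection is asymptotically perfect.
2. **A quadratic law.** We prove a lower bound of order $\epsilon^{-2}$ for monotone responses. Smooth responses attain it, and we compute the leading constant.

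Section II formulates the game. Section III treats detectors with thresholds, and Section IV treats graded detectors. Section V evaluates the results on the examples of [1], and Section VI concludes. Proofs are in the Appendix.

### A. Related Works

Sasahara and Sandberg [2] show that a defender's belief converges in a dynamic signaling game, and deduce that a rational attacker eventually becomes harmless. Reputation theory bounds the payoffs of a patient player [4] and gives conditions under which false reputations eventually disappear [3]. Faingold and Sannikov [5] and Anderson and Smith [6] characterize equilibria of related games with Brownian signals.

The closest works are Ekmekci et al. [7] and its discrete-time predecessor [8]. There an agent mimics at a cost and an observer can end the relationship. In [7], mimicry peaks at the observer's cutoff, and no useful information emerges in the patient limit. In our game, as in [1], an alarm does not end play. We have not found either of our laws in this literature.

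Error exponents against a strategic attacker who fixes one distribution are studied in [9]. Detection delays against covert or strategic opponents are studied in [10], [11], with stopping rules in place of a repeated Bayesian response.

Several of our tools are borrowed. Reduction to an equivalent zero-sum game appears in adversarial classification [12]. Convex value functions and their conjugates come from repeated games with incomplete information [13], [14]. Promised continuation values come from [15], entropy budgets from [16], and the picture of escape from a potential well from [17].

## II. Problem Formulation

### A. The Threat Model

Let $M$ be a finite message space and $\Delta$ the set of distributions on it. The user's type is fixed. Under $H_0$ the user is normal, and the messages $m_1,m_2,\dots$ are independent with a full-support law $f_0$. Under $H_1$, the attacker draws $m_t$ from a law $\sigma_t\in\Delta$ that he chooses as a function of past messages. The detector then raises an alarm with probability $\delta_t=\delta(m_1,\dots,m_t)$. As in [1], strategies depend on the message history only.

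We write $\mathbb P_0,\mathbb P_1$ for the laws under the two hypotheses and $\mathcal F_t$ for the history after $t$ messages. The attacker minimizes

$$C_S(\sigma,\delta)=\epsilon\sum_{t\ge1}\gamma^{t-1}\,\mathbb E_1[\delta_t+c(\sigma_t)]. \tag{1}$$

For $\sigma$ in the interior of $\Delta$, define the marginal saving from message $m$ by

$$g_\sigma(m)=-\frac{d}{du}\,c\big((1-u)\sigma+u\mathbf 1_m\big)\Big|_{u=0}. \tag{2}$$

It satisfies $\sigma\cdot g_\sigma=0$.

**Assumption 1 (Lying cost).** The function $c:\Delta\to[0,\infty)$ is continuous, strictly convex, and zero at some $f_1\ne f_0$. It is differentiable in the interior, and $\|g_\sigma\|\to\infty$ as $\sigma$ approaches the boundary.

Put

$$c_0=c(f_0),\qquad g=g_{f_0},\qquad g_\pm=\max_m(\pm g(m)),\qquad v=\sum_m f_0(m)g(m)^2 .$$

Thus $c_0$ is the cost of perfect mimicry. Strict convexity gives $0<c_0<f_1\cdot g\le g_+$, so $g_-$ and $v$ are positive too.

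The cost in [1] is $c(\sigma)=\lambda D(\sigma\|f_1)$ with $f_1$ of full support. For it, $c_0=\lambda D(f_0\|f_1)$ and $g=\lambda\log(f_1/f_0)+c_0$.

### B. Detector's Decision Rule

Starting from prior odds $x_0>0$, the posterior odds of $H_1$ evolve by

$$x_t=x_{t-1}\,\sigma_t(m_t)/f_0(m_t). \tag{3}$$

A *response function* is a nondecreasing map $\psi:(0,\infty)\to[0,1]$ with $\psi(\infty)=1$. The detector follows it when

$$\psi(x_t-)\le\delta_t\le\psi(x_t+). \tag{4}$$

Let $\Psi(x)=\int_0^x\psi$ and $\Psi^*(d)=\sup_{x\ge0}\{xd-\Psi(x)\}$. The function $\Psi^*$ is nonnegative, and it is finite and continuous for $d<1$. Condition (4) says that $\delta_t$ maximizes $x_td-\Psi^*(d)$ over $d\in[0,1]$. It therefore describes a rational detector whose false alarms have the convex cost $\Psi^*$.

A linear cost gives the *NP detector* $\psi(x)=\mathbf 1\{x>\xi\}$. This is the proactive detector of [1], with likelihood-ratio threshold $\beta=\xi/x_0$. A continuous $\psi$ can be implemented by privately drawing a fresh threshold at each stage from the distribution function $\psi$.

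### C. Equilibrium Analysis

**Definition 1.** An *equilibrium* is a pair $(\sigma,\delta)$ such that $\sigma$ minimizes $C_S(\cdot,\delta)$ and (4) holds at every history.

**Remark.** The computation in [1] lets the rejection region move with the attacker's distortion. In Definition 1 the detector cannot see which law he uses, so he takes her rule as given. Distorting normal traffic would then only add cost, which is why we leave $f_0$ unchanged.

**Lemma 1.** *Fix $\delta$, and let $w_t$ be the attacker's least continuation cost after $t$ messages, normalized as in (1). Then $0\le w_t\le1$. His best response is unique, has full support, and satisfies at every history*

$$\epsilon\delta_t+\gamma w_t=w_{t-1}+\epsilon\big(g_{\sigma_t}(m_t)-c(\sigma_t)\big). \tag{5}$$

*Conversely, a bounded adapted process $w$ and a full-support strategy $\sigma$ that satisfy (5) are the continuation cost and the best response.*

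**Proposition 1.** *An equilibrium exists. In every equilibrium, $\sigma$ is the unique minimizer of*

$$\Pi(\sigma;x_0)=\epsilon\sum_{t\ge1}\gamma^{t-1}\,\mathbb E_0\big[\Psi(x_t)+x_{t-1}c(\sigma_t)\big]. \tag{6}$$

*The minimum value $V(x_0)$ is convex in $x_0$, and $w_t\in\partial V(x_t)$ at every history.*

The law of the posterior process is therefore determined by the model. For a confidence level $A>x_0$, define the dwell times

$$\tau_A=\inf\{t:x_t>A\},\qquad T_A=\#\{t\ge0:x_t\le A\}.$$

We have $\tau_A\le T_A$. The case of interest is $\psi(A)$ close to one, so that past this level the attacker is flagged at almost every stage. All limits below are taken as $\epsilon\to0$, with everything else fixed.

## III. Threshold Detectors under Repeated Observations

### A. The Dwell-Time Exponent

Let $\Lambda_\pm(\theta)=\log\sum_m f_0(m)e^{\pm\theta g(m)}$. On $(0,\infty)$, the function $\Lambda_\pm(\theta)/\theta$ increases continuously from $0$ to $g_\pm$. Let $\theta_\pm$ be its inverse, with $\theta_\pm(0)=0$ and $\theta_\pm(r)=\infty$ for $r\ge g_\pm$.

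Consider a jump of the alarm probability from $a$ to $b$, and put $\bar s=\min\{b,1-c_0\}$. For $a\le s\le\bar s$, define

$$I_-(s)=\int_0^{s-a}\theta_-(r)\,dr,\qquad I_+(s)=\int_{b-\bar s}^{b-s}\theta_+(r)\,dr, \tag{7}$$

$$I(a,b)=\max_{a\le s\le\bar s}\min\{I_-(s),I_+(s)\}. \tag{8}$$

Set $I(a,b)=0$ if $a\ge\bar s$.

Since $\Lambda_\pm(\theta)-\theta g_\pm$ tends to a negative constant, $\theta_\pm(r)$ grows like a multiple of $1/(g_\pm-r)$ as $r\uparrow g_\pm$. Hence $I_\pm$ are continuous maps into $[0,\infty]$, strictly monotone where finite. Together with $b-\bar s\le c_0<g_+$, this gives three facts:

- $I(a,b)>0$ exactly when $a<\bar s$.
- $I(a,b)=\infty$ exactly when $b-a\ge g_++g_-$.
- If $0<I(a,b)<\infty$, the maximizer $s^*$ is unique, lies in $(a,\bar s)$, and solves $I_-(s^*)=I_+(s^*)$.

**Theorem 1 (Exponential law).** *For every response function $\psi$ and every continuity point $A>x_0$ of $\psi$,*

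$$\lim\epsilon\log\mathbb E_1\tau_A=\lim\epsilon\log\mathbb E_1T_A=\sup_{0<\xi<A}I\big(\psi(\xi-),\psi(\xi+)\big). \tag{9}$$

*In particular, the mean dwell time is at least exponential in $1/\epsilon$ if and only if $\psi$ has a jump below $A$ that starts under the height $1-c_0$.*

**Remark.** The following picture guides the proof. While the attacker mimics, (5) gives

$$w_t-w_{t-1}\approx\epsilon\,(w_{t-1}-c_0-\delta_t+g(m_t)).$$

At a jump, a tiny change in the posterior switches $\delta_t$ between $a$ and $b$. The switch acts as a restoring force, so $w_t$ sits in a potential well. Appreciable information is released only when $w_t$ escapes, and $I_-,I_+$ are the heights of the two barriers. Because the posterior is a martingale, the bottom of the well settles where these heights agree.

### B. The EROC Curve of the Neyman-Pearson Detector

For the NP detector, $I=I(0,1)$ is positive and finite exactly when

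$$c_0<1<g_++g_-.$$

In this range, $s^*$ and $I$ are given by

$$I=\int_0^{s^*}\theta_-(r)\,dr=\int_{c_0}^{1-s^*}\theta_+(r)\,dr .$$

Neither depends on the prior or the threshold. Define the detection and false alarm rates over $N$ stages by

$$P_D=\frac1N\sum_{t=1}^N\mathbb E_1\delta_t,\qquad P_F=\frac1N\sum_{t=1}^N\mathbb E_0\delta_t .$$

**Theorem 2.** *Let $\psi(x)=\mathbf 1\{x>\xi\}$, $\beta=\xi/x_0$ and $c_0<1<g_++g_-$. Put $N=\lceil e^{\kappa/\epsilon}\rceil$. Along any choice of equilibria:*

1. *If $0<\kappa<I$, then*
$$(P_F,P_D)\to\begin{cases}(s^*/\beta,\ s^*),&\beta\ge1,\\ (s^*,\ 1-\beta(1-s^*)),&\beta<1.\end{cases} \tag{10}$$
2. *If $\kappa>I$, then $(P_F,P_D)\to(0,1)$.*
3. *If $\beta\ge1$ and $A>\xi$, then $\epsilon\log\tau_A\to I$ in $\mathbb P_1$-probability.*

**Remark.** Before the critical time, the EROC curve is a horizontal segment followed by a vertical one, and they meet at $(s^*,s^*)$. No fixed threshold above the prior lifts the detection rate beyond $s^*<1-c_0$. Perfect detection does arrive, as [1] anticipated, but only after $e^{(I+o(1))/\epsilon}$ stages.

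## IV. Detectors with Graded Responses

Theorem 1 suggests removing the jumps. The next result says how much can be gained.

**Theorem 3 (Quadratic law).**

1. *For every response function with $\psi(x_0+)<\min\{1-c_0,\psi(A-)\}$,*
$$\liminf\epsilon^2\,\mathbb E_1\tau_A>0 .$$
2. *Suppose that $\psi$ is Lipschitz as a function of $\log x$. Suppose also that $\psi(\bar x)=1-c_0$ for some $\bar x>0$, and that $\psi$ has a continuous positive derivative on $(0,\bar x)$. Then for $A>\max\{x_0,\bar x\}$,*
$$\lim\epsilon^2\,\mathbb E_1T_A=\frac2v\int_0^{\bar x}\frac{x^2\psi'(x)^2}{\max\{x,x_0\}}\,dx . \tag{11}$$

**Remark.** The condition in part 1 says that mimicry at the initial alarm level is cheaper than exposure, and that the detector escalates before reaching $A$. Under it, smooth responses are optimal in order.

When $c_0<1$, part 2 applies to $\psi(x)=x^p/(\xi^p+x^p)$ for every $p>0$. These responses approach the NP detector as $p\to\infty$, and each of them has a quadratic dwell time.

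## V. Case Study: Intrusion Detection Evasion

The repeated-observation experiment of [1] uses Bernoulli messages with parameters $0.3$ and $0.7$, the KL cost with $\lambda=0.75$, and $\beta=0.9$. Here

$$c_0\approx0.254,\qquad g_+\approx0.890,\qquad g_-\approx0.381,\qquad v\approx0.339,$$

so Theorem 2 applies. Numerical integration of (7) gives $I\approx1.0$ and $s^*\approx0.37$. Against a patient attacker, the NP detector operates at $(P_F,P_D)\approx(0.37,0.43)$ until the critical time.

Suppose instead that she raises an alarm with probability equal to her posterior, so that $\psi(x)=x/(1+x)$, and let $x_0=1$. Formula (11) gives $\mathbb E_1T_A\sim0.58/\epsilon^2$. At $\gamma=0.99$, the two leading terms are about $e^{100}$ and $5800$ stages. These figures evaluate asymptotic formulas and are not guarantees at a fixed $\gamma$.

The log-in example of [1] has parameters $0.292$ and $0.966$, with $\lambda=0.2$. There $g_++g_-\approx0.85<1$, so the dwell time against the NP detector is longer than any exponential in $1/\epsilon$. The graded detector still obeys the quadratic law.

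## VI. Conclusion

We have determined the time scale on which a Bayesian detector exposes a patient attacker. Jumps in her response create exponentially long traps, with the exponent (8). Smooth responses achieve the best possible order, which is the square of the attacker's horizon. Eventual learning is therefore a weak security guarantee unless the detector's response is graded.

The results assume finitely many messages, one abnormal type, and alarms that do not end the game. Relaxing these assumptions and finding the prefactor in the exponential law remain open.

## Appendix

Throughout, $\|\cdot\|$ is the $\ell^1$ norm and $y_t=1/x_t$. For $\mathcal F_t$-measurable $Z$, we have $\mathbb E_0[x_tZ]=x_0\mathbb E_1Z$. Thus $x_t$ is a $\mathbb P_0$-martingale and, in equilibrium, $y_t$ is a $\mathbb P_1$-martingale. From Section B onward, $\gamma\ge1/2$, and $C$ denotes constants independent of $\epsilon$ and of the history.

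### A. Proofs of Lemma 1 and Proposition 1

Regard $z_t=\epsilon\delta_t+\gamma w_t$ as a function of $m_t$. The continuation cost is the unique bounded solution of Bellman's equation

$$w_{t-1}=\min_{\sigma\in\Delta}\{\epsilon c(\sigma)+\sigma\cdot z_t\}.$$

It is at most one because the attacker can play $f_1$. By Assumption 1, the minimizer is unique and interior. It is characterized by $z_t-\sigma\cdot z_t=\epsilon g_\sigma$, which gives (5) and its converse. A best response uses this minimizer at every history it reaches, and by induction it reaches all histories. This proves Lemma 1.

Decision rules form a compact convex set in the product topology. By discounting and uniqueness of the minimizer, the best response is continuous in $\delta$. Map $\delta$ to the set of rules satisfying (4) for the odds generated by its best response. This correspondence has a closed graph and nonempty convex values. By the Kakutani-Fan-Glicksberg theorem [18] it has a fixed point, which is an equilibrium.

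Let $(\sigma,\delta)$ be an equilibrium from $x_0$, and let any strategy $\sigma'$ generate odds $x_t'$ from $x_0'\ge0$. Since $\delta_t\in\partial\Psi(x_t)$,

$$\Pi(\sigma';x_0')-\Pi(\sigma;x_0)\ge x_0'C_S(\sigma',\delta)-x_0C_S(\sigma,\delta)\ge(x_0'-x_0)w_0 .$$

Taking $x_0'=x_0$ shows that $\sigma$ minimizes $\Pi$. Any other minimizer is a best response to $\delta$, and so equals $\sigma$. Taking general $x_0'$ shows that $w_0$ is a subgradient of $V$ at $x_0$. Since $V$ has a subgradient at every positive point, it is convex. Finally, the continuation after any history is an equilibrium from $x_t$, so $w_t\in\partial V(x_t)$. ∎

### B. Preliminary Estimates

**Lemma 2.** *There is $K>1$, depending only on $c$ and $f_0$, such that in every equilibrium:*

*(a) $|w_t-w_{t-1}|\le K\epsilon$, $\ \min_m\sigma_t(m)\ge1/K$, and $\ 1/K\le x_t/x_{t-1}\le K$.*

*(b) For every $A>0$,*
$$\mathbb E_1\sum_{t\ge1}\mathbf 1\{x_{t-1}\le A\}\|\sigma_t-f_0\|^2\le C\log(1+A/x_0).$$

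*Proof.* A message that gives strictly larger odds $x_t$ gives weakly larger $\delta_t$ and $w_t$. Hence some message $m^+$ maximizes both $x_t$ and $z_t$, and $\sigma_t(m^+)\ge f_0(m^+)\geq\min f_0$. Moving this mass to a minimizer of $z_t$ is not profitable, so

$$(\min f_0)(\max z_t-\min z_t)\le\epsilon\max c .$$

By (5), $g_{\sigma_t}$ is uniformly bounded. Assumption 1 then confines $\sigma_t$ to a compact subset of the interior, and (3) and (5) give the rest of (a).

For (b), $\log(1+Ay_t)$ is a nonnegative $\mathbb P_1$-supermartingale. When $Ay_{t-1}\ge1$, Taylor's formula and (a) bound its expected decrease from below by

$$\frac1{2(1+K)^2}\sum_m\frac{(f_0(m)-\sigma_t(m))^2}{\sigma_t(m)}\ge\frac{\|\sigma_t-f_0\|^2}{2(1+K)^2}.$$

Summing over $t$ proves (b). ∎

*Drift.* Taking expectations in (5) gives

$$\gamma\,\mathbb E_1[w_t-w_{t-1}\mid\mathcal F_{t-1}]=\epsilon\,\mathbb E_1[w_{t-1}-c(\sigma_t)-\delta_t\mid\mathcal F_{t-1}]. \tag{12}$$

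*Local time.* For $y>0$, put $\ell_t(y)=(y_t-y)^+$ if $y_{t-1}\le y$, and $\ell_t(y)=(y-y_t)^+$ otherwise. Then

$$\min\{y_{t-1},y\}-\min\{y_t,y\}=\ell_t(y)-\mathbf 1\{y_{t-1}\le y\}(y_t-y_{t-1}).$$

For any stopping time $\tau\le\infty$, this gives the discrete Tanaka formula

$$\mathbb E_1\sum_{t\le\tau}\ell_t(y)=\min\{y_0,y\}-\mathbb E_1\min\{y_\tau,y\}. \tag{13}$$

The martingale property also gives

$$\mathbb E_1[\ell_t(y)\mid\mathcal F_{t-1}]=\min_\pm\mathbb E_1\big[(\pm(y_t-y))^+\mid\mathcal F_{t-1}\big]. \tag{14}$$

*Comparison strategies.* Perfect mimicry shows that

$$V(x)\le\Psi(x)+c_0x. \tag{15}$$

Let $U(u)=\sup_{x\ge0}\{xu-V(x)\}$. Suppose that some rule $\delta$ gives the attacker least cost $u$. Inserting $\Psi(x_t)\ge x_t\delta_t-\Psi^*(\delta_t)$ in (6) gives

$$U(u)\le\epsilon\sum_{t\ge1}\gamma^{t-1}\mathbb E_0\Psi^*(\delta_t).$$

We apply this to the following rules. Given $u_0$ and an adapted process $d_t\in[0,1]$, define

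$$\gamma u_t=u_{t-1}+\epsilon\,(g(m_t)-c_0-d_t). \tag{16}$$

Let $S\le\infty$ be a stopping time with $u_t\in[0,1)$ for $t\le S$. Use $\delta_t=d_t$ up to time $S$, and $\delta_t=u_S$ afterwards. By the converse in Lemma 1, the attacker plays $f_0$ up to $S$ and $f_1$ afterwards, at cost $u_0$. Therefore

$$u_0=\mathbb E_0\Big[\epsilon\sum_{t\le S}\gamma^{t-1}(c_0+d_t)+\gamma^Su_S\Big], \tag{17}$$

$$U(u_0)\le\mathbb E_0\Big[\epsilon\sum_{t\le S}\gamma^{t-1}\Psi^*(d_t)+\gamma^S\Psi^*(u_S)\Big]. \tag{18}$$

**Lemma 3.** *Let $c_0<1$ and $\bar w=\min\{1,c_0+\psi\}$. Then $V(x)\to\int_0^x\bar w$. Consequently, all limit points of subgradients of $V$ at $x>0$ lie in $[\bar w(x-),\bar w(x+)]$.*

*Proof.* Since $V$ is 1-Lipschitz, (15) gives

$$V(x)\le\min_{x'\le x}\{\Psi(x')+c_0x'+x-x'\}=\int_0^x\bar w .$$

For the reverse bound, fix $u_0\in(c_0,1)$ and take $d_t=u_{t-1}-c_0$. Then $u_t-u_{t-1}=\epsilon g(m_t)/\gamma$. Let $S$ be the exit time from a small fixed neighborhood of $u_0$. Kolmogorov's inequality gives $\epsilon S\to\infty$ in $\mathbb P_0$-probability, so $\mathbb E_0\gamma^S\to0$. Using (18) and shrinking the neighborhood, we get $\limsup U(u_0)\le\Psi^*(u_0-c_0)$. Hence

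$$\liminf V(x)\ge\sup_{c_0<u<1}\{xu-\Psi^*(u-c_0)\}=\int_0^x\bar w .$$

The last assertion follows from convexity. ∎

Put $G_n=\epsilon\sum_{t=1}^n\gamma^{t-1}g(m_t)$.

**Lemma 4.** *Fix a sign, numbers $0\le r_0<r_1<g_\pm$, and $\eta>0$. Put $\theta_i=\theta_\pm(r_i)$, $\ J_0=\int_{r_0}^{r_1}\theta_\pm(r)\,dr$, and*

$$p_n=\mathbb P_0(\pm G_n\ge r_1-\gamma^nr_0-\eta).$$

*(a) For all $n$, $\ p_n\le Ce^{-(J_0-\eta\theta_1)/\epsilon}$.*

*(b) If $r_0>0$ and $n=\lceil\epsilon^{-1}\log(\theta_1/\theta_0)\rceil$, then $\liminf\epsilon\log p_n\ge-J_0$.*

*Proof.* We take the positive sign; the other case follows on replacing $g$ by $-g$. Write $\Lambda=\Lambda_+$ and $\theta'=\theta_1\gamma^n$. Comparing a monotone function with its Riemann sum gives, uniformly in $n$,

$$\epsilon\log\mathbb E_0e^{\theta_1G_n/\epsilon}=\epsilon\sum_{t=1}^n\Lambda(\theta_1\gamma^{t-1})=\int_{\theta'}^{\theta_1}\frac{\Lambda(\theta)}\theta\,d\theta+O(\epsilon).$$

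Apart from the term $-\eta\theta_1$ and an error $O(\epsilon)$, the Chernoff exponent is

$$\theta_1r_1-\theta'r_0-\int_{\theta'}^{\theta_1}\frac{\Lambda(\theta)}\theta\,d\theta .$$

Its derivative in $\theta'$ is $\Lambda(\theta')/\theta'-r_0$, so its minimum is at $\theta'=\theta_0$. Integration by parts shows that the minimum equals $J_0$. This proves (a).

In (b), $\gamma^n\to\theta_0/\theta_1$. Tilt $\mathbb P_0$ by $e^{\theta_1G_n/\epsilon}$. Under the tilted law, $G_n$ has variance $O(\epsilon)$, and its mean tends to

$$\frac{\Lambda(\theta_1)-\Lambda(\theta_0)}{\theta_1}=r_1-r_0\frac{\theta_0}{\theta_1}.$$

So the event has tilted probability tending to one, and $\epsilon$ times the log-likelihood ratio tends to $J_0$ in tilted probability. Changing the measure back proves (b). ∎

### C. Proof of Theorem 1

For a point $\xi$, write $a=\psi(\xi-)$ and $b=\psi(\xi+)$, and use the notation of (7). At $\xi=0$, set $a=b=\psi(0+)$.

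**Lemma 5 (Trapping).** *Let $a<s<\bar s$ and $0<J<\min\{I_-(s),I_+(s)\}$. There is $\eta>0$ such that, for small $\epsilon$, at every history of every equilibrium,*

$$w_t\le c_0+s+\eta\ \Rightarrow\ x_t\le\xi+e^{-J/\epsilon},$$
$$w_t\ge c_0+s-\eta\ \Rightarrow\ x_t\ge\xi-e^{-J/\epsilon}.$$

*Consequently, $\mathbb E_1[\ell_t(1/\xi)\mid\mathcal F_{t-1}]\le Ce^{-J/\epsilon}$.*

*Proof.* Put $R(u)=U(u)+\Psi(\xi)-\xi(u-c_0)$. Combine (15) at $\xi$ with the inequalities $V(\xi)\ge V(x_t)+w_t(\xi-x_t)$ and $V(x_t)\ge x_tu-U(u)$. The result is

$$(x_t-\xi)(u-w_t)\le R(u). \tag{19}$$

It remains to bound $R$ at $u_0=c_0+s\pm2\eta$, where $4\eta<\min\{s-a,\bar s-s\}$.

In (16), take $d_t=b$ if $u_{t-1}>c_0+s$, and $d_t=a$ otherwise. Let $S$ be the exit time from $(c_0+a,\ c_0+\bar s-\eta)$. The steps of $u_t$ are $O(\epsilon)$, so $u_S\in[0,1-\eta/2]$. On $[a,b]$ we have $\Psi^*(d)=\xi d-\Psi(\xi)$. Subtracting $\xi$ times (17) from (18) gives

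$$R(u_0)\le\mathbb E_0\big[\gamma^S\big(\Psi^*(u_S)+\Psi(\xi)-\xi(u_S-c_0)\big)\big]\le C\,\mathbb E_0\gamma^S .$$

On $\{S<\infty\}$, let $k$ be the least index with $d_{k+1}=\dots=d_S$, and call this common value $d$. Either $k=0$ or $u$ crosses $c_0+s$ at step $k$. In both cases $|u_k-c_0-s|\le2\eta$. Put $j=S-k$, and let $G_j^{(k)}$ be $G_j$ computed from $m_{k+1},\dots,m_{k+j}$. By (16),

$$\gamma^j(u_S-c_0-d)=u_k-c_0-d+G_j^{(k)}.$$

A lower exit has $d=a$, and so requires

$$-G_j^{(k)}\ge(s-a)-2\eta .$$

An upper exit has $d=b$, and so requires

$$G_j^{(k)}\ge(b-s)-\gamma^j(b-\bar s)-3\eta .$$

Apply Lemma 4(a) with $(r_0,r_1)=(0,s-a)$ to the first event and with $(r_0,r_1)=(b-\bar s,b-s)$ to the second. If $r_1\ge g_\pm$, first lower it below $g_\pm$ while keeping $J_0>J$. For small $\eta$ and each fixed pair $(k,j)$, both events have probability at most $Ce^{-J'/\epsilon}$, for some $J'>J$. Summing with weights $\gamma^{k+j}$ gives

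$$R(u_0)\le C\epsilon^{-2}e^{-J'/\epsilon}.$$

The two implications now follow from (19).

Finally, by Lemma 2(a), the first implication applies to every successor of a history with $w_{t-1}\le c_0+s$. The second applies to every successor of any other history. Thus one of the two terms in (14) is at most $Ce^{-J/\epsilon}$. ∎

*Lower bound in (9).* Let $\xi<A$ and $0<J<I(a,b)$, and choose $s$ as in Lemma 5. If $\mathbb E_1\tau_A$ is finite, then (13) gives

$$0<\min\{y_0,1/\xi\}-1/A\le Ce^{-J/\epsilon}\,\mathbb E_1\tau_A .$$

Hence $\liminf\epsilon\log\mathbb E_1\tau_A\ge J$. If the supremum in (9) is zero, the lower bound is just $\tau_A\ge1$.

For the upper bound, call stage $t$ *informative* if $\|\sigma_t-f_0\|>\epsilon^3$, and put $n_\epsilon=\lceil\epsilon^{-2}\rceil$. Define

$$\mathcal I(\xi,w)=\min\{I_-(w-c_0),I_+(w-c_0)\}\quad\text{if }a\le w-c_0\le\bar s,$$

and $\mathcal I(\xi,w)=0$ otherwise.

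**Lemma 6 (Escape).** *Consider a sequence of equilibria with $\epsilon\to0$, $x_0\to\xi\in[0,\infty)$ and $w_0\to w$. Let $J>\mathcal I(\xi,w)$. Then, eventually, one of the first $n_\epsilon$ stages is informative with $\mathbb P_1$-probability at least $e^{-J/\epsilon}$.*

*Proof.* Put $s=w-c_0\le1-c_0$. Suppose that none of the first $n\le n_\epsilon$ stages is informative. Then, uniformly for $t\le n$, we have $x_t/x_0=1+O(\epsilon)$. Hence

$$a-o(1)\le\delta_t\le b+o(1),\qquad g_{\sigma_t}-c(\sigma_t)=g-c_0+o(1).$$

Summing (5) gives

$$\gamma^nw_n=w+G_n-\epsilon\sum_{t=1}^n\gamma^{t-1}(c_0+\delta_t)+o(1).$$

Since $0\le w_n\le1$, it follows that

$$-G_n\le s-a+\gamma^n(c_0+a)+o(1), \tag{20}$$

$$G_n\le b-s-\gamma^n(b+c_0-1)+o(1). \tag{21}$$

We show that one of these inequalities fails with sufficient probability.

Suppose first that $\int_0^{(s-a)^+}\theta_-<J$. Choose $r_1>(s-a)^+$ with $\int_0^{r_1}\theta_-<J$. Then choose $r_0>0$ so small that $q=\theta_-(r_0)/\theta_-(r_1)$ satisfies

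$$r_1-qr_0>(s-a)^++q(1+c_0).$$

By Lemma 4(b), for a suitable $n=O(1/\epsilon)$, inequality (20) fails with $\mathbb P_0$-probability at least $e^{-J'/\epsilon}$, where $J'<J$.

Otherwise $s>a$, and $J>\mathcal I(\xi,w)$ leaves two cases.

- If $b+c_0\le1$, then $\int_0^{(b-s)^+}\theta_+<J$. The same argument applies to (21).
- If $b+c_0>1$, then $s\le\bar s$ and $I_+(s)<J$. Apply Lemma 4(b) to (21), with $r_0=b+c_0-1$ and $r_1$ slightly above $b-s$.

In every case an informative stage occurs with $\mathbb P_0$-probability at least $e^{-J'/\epsilon}$. Whether stage $t$ is informative is determined at time $t-1$. Before the first such stage, the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ is $1+O(\epsilon)$. The bound therefore transfers to $\mathbb P_1$. ∎

*Upper bound in (9).* Let $B\subset[0,A]\times[0,1]$ be compact, and let $J>\sup_B\mathcal I$. For small $\epsilon$, every history with $(x_t,w_t)\in B$ is followed within $n_\epsilon$ stages by an informative stage, with conditional probability at least $e^{-J/\epsilon}$. Otherwise a convergent subsequence of continuation equilibria would contradict Lemma 6.

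The first such stage starts from odds at most $2A$. Each informative stage is counted in this way for at most $n_\epsilon$ values of $t$. Lemma 2(b) now yields

$$\mathbb E_1\#\{t:(x_t,w_t)\in B\}\le C\,n_\epsilon\,\epsilon^{-6}e^{J/\epsilon}. \tag{22}$$

Take $B=[0,A]\times[0,1]$. Since $\psi$ is continuous at $A$, $\sup_B\mathcal I$ is the right side of (9). This bounds $\mathbb E_1T_A$ and completes the proof. ∎

### D. Proof of Theorem 2

Put $w^*=c_0+s^*$ and $\hat y=1/\xi$. Lemma 5 applies with $s=s^*$ and any $J\in(0,I)$. For a process $Z_t$, write $\langle Z_t\rangle=N^{-1}\sum_{t=1}^N\mathbb E_1Z_t$. Then $P_D=\langle\delta_t\rangle$ and $P_F=x_0\langle\delta_ty_t\rangle$.

*Parts 2 and 3.* If $\kappa>I$, Theorem 1 gives $\mathbb E_1T_A/N\to0$ for every $A>\max\{\xi,x_0\}$. Hence $P_D\to1$. Since $\delta_ty_t\le\hat y$, we also get $\limsup P_F\le x_0/A$. Letting $A\to\infty$ proves part 2.

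If $\beta\ge1$ and $\kappa<J<I$, apply (13) at $\tau_A\wedge N$ to obtain

$$(\hat y-1/A)\,\mathbb P_1(\tau_A\le N)\le CNe^{-J/\epsilon}\to0 .$$

Theorem 1 and Markov's inequality give the matching upper bound. This proves part 3.

*Part 1, Step 1: the location of the well.* We claim that equilibria starting at $x_0=\xi$ have $w_0\to w^*$. Suppose that a subsequence has another limit $w$. Choose $\mathcal I(\xi,w)<J<J'<I$, and put $n=n_\epsilon$. By (13) and Lemma 5,

$$\mathbb E_1|y_n-y_0|=2\,\mathbb E_1(y_0-y_n)^+\le Cne^{-J'/\epsilon}.$$

Let $t'$ be the first informative stage. Both $t'$ and $t'-1$ are stopping times, and $|y_t-y_0|$ is a submartingale. Therefore

$$2\,\mathbb E_1|y_n-y_0|\ge\mathbb E_1\big[|y_{t'}-y_{t'-1}|;\,t'\le n\big]=\mathbb E_1\big[y_{t'-1}\|\sigma_{t'}-f_0\|;\,t'\le n\big].$$

By Lemma 6, the right side is at least $\epsilon^3e^{-J/\epsilon}/C$. This is a contradiction.

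The claim applies to every continuation with $x_t=\xi$. Combine it with monotonicity of subgradients and Lemma 2(a). For any $\eta'>0$ and small $\epsilon$, we obtain

$$w_{t-1}\le w^*-\eta'\Rightarrow\delta_t=0,\qquad w_{t-1}\ge w^*+\eta'\Rightarrow\delta_t=1. \tag{23}$$

*Step 2: concentration.* Fix $A>\max\{K\xi,x_0\}$, and put $\chi_t=\mathbf 1\{x_{t-1}\le A\}$. Choose $\eta>0$ so small that $I_-(\eta)$ and $I_+(1-c_0-\eta)$ are both below $\kappa$. By (22) and Lemma 2(b),

$$\langle\chi_t\mathbf 1\{w_{t-1}\notin(c_0+\eta,1-\eta)\}\rangle\to0,\qquad\langle\chi_t\|\sigma_t-f_0\|^2\rangle\to0. \tag{24}$$

For $F\in C^2[0,1]$, telescope $F(w_t)$ and use (12) and Lemma 2(a). This gives

$$\langle F'(w_{t-1})(w_{t-1}-c(\sigma_t)-\delta_t)\rangle=O\big(\epsilon+1/(N\epsilon)\big)\to0 .$$

Let $\phi$ be a smooth function equal to one on $[0,1-\eta]$ and zero on $[1-\eta/2,1]$. By Lemma 3, for small $\epsilon$, $\phi(w_{t-1})=0$ whenever $\chi_t=0$. Take $F'(w)=\phi(w)$ and then $F'(w)=\phi(w)(w-w^*)$. Using (24), we get

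$$\langle\chi_t(w_{t-1}-c_0-\delta_t)\rangle\to0,\qquad\langle\chi_t(w_{t-1}-w^*)(w_{t-1}-c_0-\delta_t)\rangle\to0. \tag{25}$$

When $w_{t-1}\ge c_0+\eta$, (23) gives

$$(w_{t-1}-w^*)(w_{t-1}-c_0-\delta_t)\le-\min\{c_0,\eta\}\,|w_{t-1}-w^*|+3\eta' .$$

Since $\eta'$ is arbitrary, (24) and (25) imply

$$\langle\chi_t|w_{t-1}-w^*|\rangle\to0,\qquad\langle\chi_t\delta_t\rangle=s^*\langle\chi_t\rangle+o(1).$$

*Step 3: the two rates.* By Step 2 and Lemma 5, both $x_{t-1}$ and $x_t$ are $\xi+o(1)$ on stages with $\chi_t=1$, apart from a vanishing expected fraction of all stages. On stages with $\chi_t=0$, we have $\delta_t=1$ and $y_{t-1},y_t\le K/A$.

Formula (13) and Lemma 5, with $\kappa<J<I$, give $\langle\min\{y_{t-1},\hat y\}\rangle\to\min\{y_0,\hat y\}$. It follows that

$$\langle\chi_t\rangle=\min\{1,\beta\}+O(1/A)+o(1),$$

$$P_D=1-(1-s^*)\langle\chi_t\rangle+o(1),\qquad P_F=\frac{s^*}\beta\langle\chi_t\rangle+O(1/A)+o(1).$$

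Letting $A\to\infty$ proves (10). ∎

### E. Proof of Theorem 3

*Part 1.* Write $\tau=\tau_A$. We may assume $\mathbb E_1\tau<\infty$. Put

$$D(x)=V(x)-V(x_0)-w_0(x-x_0)\ge0 .$$

Lemma 3 gives

$$\liminf D(A)\ge\int_{x_0}^A\big(\bar w(x)-\bar w(x_0+)\big)\,dx>0 .$$

By convexity and Lemma 2(a),

$$V(x_t)-V(x_{t-1})-w_{t-1}(x_t-x_{t-1})\le K\epsilon|x_t-x_{t-1}| .$$

The conditional $\mathbb P_0$-mean of $|x_t-x_{t-1}|$ is $x_{t-1}\|\sigma_t-f_0\|$. Summing, and using Cauchy-Schwarz and Lemma 2(b), we obtain

$$\mathbb E_0D(x_{\tau\wedge n})\le K\epsilon x_0\,\mathbb E_1\sum_{t\le\tau}\|\sigma_t-f_0\|\le C\epsilon\sqrt{\mathbb E_1\tau}.$$

The ratio $D(x)/x$ is nondecreasing for $x\ge x_0$. The left side is therefore at least $x_0\,\mathbb P_1(\tau\le n)D(A)/A$. Letting $n\to\infty$ proves part 1.

*Part 2, Step 1: convergence of $V''$.* Let $L$ be the Lipschitz constant of $\psi$ in $\log x$, and let $\sigma$ be the equilibrium strategy from $x$. The function $x'\mapsto\Pi(\sigma;x')$ lies above $V$ and touches it at $x$. Its derivative is

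$$\epsilon\sum_{t\ge1}\gamma^{t-1}\mathbb E_1[\psi(x_tx'/x)+c(\sigma_t)],$$

which is $L$-Lipschitz in $\log x'$. A convex function touched from above in this way at every point has a locally Lipschitz derivative. By the reverse Fatou lemma, for almost every $x$,

$$0\le xV''(x)\le\epsilon\sum_{t\ge1}\gamma^{t-1}\mathbb E_1\mu(x_t)\le L, \tag{26}$$

where $\mu(x)=x\psi'(x)$ for $x<\bar x$ and $\mu(x)=L$ otherwise.

By Lemma 3, $V'\to\bar w$ locally uniformly, and $\bar w$ is strictly increasing on $(0,\bar x)$. Also $V'(x_t)=w_t$ moves by at most $K\epsilon$ per stage. Hence:

(∗) Any step of $x_t$ whose span meets a fixed compact subset of $(0,\bar x)$ has length $o(1)$, uniformly.

While $x_{t-1}$ stays in such a set, it follows that $\sigma_t=f_0+o(1)$ and $w_{t-1}-c(\sigma_t)-\delta_t=o(1)$. By (12), $w_t$ then has drift $o(\epsilon)$ and variance $O(\epsilon^2)$ per stage. Doob's inequality shows that, over any $O(1/\epsilon)$ stages, $w_t$ moves by $o(1)$ in probability. So does $x_t$.

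Along any sequence $\epsilon\to0$, (26) now gives $\limsup V''(x)\le\psi'(x)$ for almost every $x<\bar x$. We also have $0\le V''\le L/x$, and the integrals of $V''$ over compact intervals converge to those of $\bar w'$. Since $\bar w'=0$ beyond $\bar x$, we conclude that $V''\to\bar w'$ in $L^1_{\rm loc}(0,\infty)$.

*Step 2: reduction to a sum of variances.* Put $h(y)=\epsilon\psi(1/y)+\gamma V'(1/y)$, so that $z_t=h(y_t)$. Define

$$k_\epsilon(y)=-h'(y),\qquad k(y)=-\frac d{dy}\bar w(1/y).$$

Both functions lie between $0$ and $L/y$, and $k_\epsilon\to k$ in $L^1_{\rm loc}$. The function $k$ is continuous and positive on $(1/\bar x,\infty)$ and vanishes below $1/\bar x$.

Let $v(\sigma)=\sigma\cdot g_\sigma^2$. By (5), $\operatorname{Var}_1(z_t\mid\mathcal F_{t-1})=\epsilon^2v(\sigma_t)$. Put

$$\Sigma=\mathbb E_1\sum_{t\ge1}\mathbf 1\{x_{t-1}\le A\}\operatorname{Var}_1(z_t\mid\mathcal F_{t-1}).$$

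For any function $\varphi$ with $|\varphi(y)|\le L/y$, Lemma 2(a) gives

$$\Big(\int_{y_{t-1}}^{y_t}\varphi\Big)^2\le C\int_0^\infty\frac{|\varphi(y)|}y\,\ell_t(y)\,dy. \tag{27}$$

To see this, bound the square by twice the integral of $|\varphi(y)|\cdot\big|\int_y^{y_t}|\varphi|\big|$ over the step.

Formula (13) gives $\mathbb E_1\sum_t\ell_t(y)\le y_0$. Applying (27) to $k_\epsilon$, we get

$$\Sigma\le C\int_{1/(KA)}^\infty y^{-2}dy<\infty .$$

By Lemma 2(b), for each $\rho>0$, the expected number of stages with $x_{t-1}\le A$ and $\|\sigma_t-f_0\|>\rho$ is $O(\rho^{-2})$. The function $v(\sigma)$ is continuous, bounded on the range of $\sigma_t$, and equal to $v>0$ at $f_0$. It follows that $\mathbb E_1T_A<\infty$ and

$$\epsilon^2\,\mathbb E_1T_A=\Sigma/v+o(1).$$

Finiteness holds for every $A$ and every $\gamma\geq1/2$, so $y_t\to0$ almost surely. Thus (13) becomes

$$\mathbb E_1\sum_t\ell_t(y)=\min\{y_0,y\}. \tag{28}$$

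*Step 3: the limit of $\Sigma$.* Let $Y\subset(1/\bar x,\infty)$ be a compact interval, and let $Y'$ be a compact interval in its interior. By (∗), for small $\epsilon$, no step that starts outside $Y$ meets $Y'$.

For a step that starts in $Y$, (∗) gives

$$h(y_{t-1})-h(y_t)=(k(y_{t-1})+o(1))(y_t-y_{t-1})+e_t,\qquad e_t=\int_{y_{t-1}}^{y_t}(k_\epsilon-k),$$

$$k(y_{t-1})^2(y_t-y_{t-1})^2=(2+o(1))\int_0^\infty k(y)^2\ell_t(y)\,dy .$$

By (27), (28) and local $L^1$ convergence, the expected sum of $e_t^2$ over these steps tends to zero. Since $y_t$ is a martingale, their contribution to $\Sigma$ lies, up to $o(1)$, between

$$2\int_{Y'}k(y)^2\min\{y_0,y\}\,dy\quad\text{and}\quad2\int_0^\infty k(y)^2\min\{y_0,y\}\,dy .$$

By (27) and (28), the other steps with $x_{t-1}\le A$ contribute at most

$$C\int_{[1/(KA),\infty)\setminus Y'}\frac{k_\epsilon(y)}y\,dy\ \longrightarrow\ C\int_{(1/\bar x,\infty)\setminus Y'}\frac{k(y)}y\,dy .$$

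The last integral tends to zero as $Y'$ increases to $(1/\bar x,\infty)$. Therefore

$$\Sigma\to2\int_0^\infty k(y)^2\min\{y_0,y\}\,dy .$$

Substituting $y=1/x$, with $k(1/x)=x^2\psi'(x)$ for $x<\bar x$, gives (11). ∎
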